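\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\Gap}{\mathcal G}
\newcommand{\opD}{\mathsf D}
\newcommand{\opT}{\mathsf T}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for accelerated primal-dual dynamics and algorithms with one-sided strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
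In this paper, we give one short proof of both convergence theorems of Zhang, Xiao and He for strongly convex-concave bilinear saddle point problems. For an inertial dynamical system and an inertial algorithm with dual scale $\beta$, these theorems assert an $\cO(1/\beta)$ primal-dual gap, an $\cO(1/\sqrt\beta)$ saddle residual, and convergence to a saddle point. We add one square to the known energy, so that it also controls the dual error $A^\top(y-y^*)$. This removes the convolution estimates of the original proof. We also write both methods as the same pair of equations, which allows continuous and discrete time to be treated together. The argument is self-contained. In continuous time it needs neither a monotone scale nor globally Lipschitz gradients.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns accelerated methods for the saddle point problem
\begin{equation}\label{eq:problem}
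 \min_{x\in\R^n}\max_{y\in\R^m}\cL(x,y)=F(x)+\ip{Ax}{y}-G(y),
\end{equation}
with a matrix $A\in\R^{m\times n}$, a $\mu$-strongly convex function $F$, and a convex function $G$. Its saddle points form a set $\{x^*\}\times Y^*$, and $Y^*$ may contain many points. For $y^*\in Y^*$, the primal-dual gap is
\[
 \Gap(x,y)=\cL(x,y^*)-\cL(x^*,y).
\]
The gap bounds $\norm{x-x^*}$, but when $G$ is affine it does not depend on $y$ at all. Thus a convergence proof needs some further way to control the dual variable.

\subsection{Energy methods in convex optimization}

Nesterov's method \cite{Nesterov} and its limiting dynamics can be analyzed by introducing an extrapolated variable and adding its squared error to the objective residual \cite{Wilson,LuoChen}. Hu and Lessard \cite{HuLessard} express such estimates as dissipation inequalities. Ushiyama et al.\ \cite{Ushiyama} transfer them from continuous to discrete time through an inequality that replaces the chain rule. Our notation follows these ideas.

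Convergence of the trajectory and iterates for the critical choice of parameters was proved by Jang and Ryu \cite{JangRyu}, and for the iterates also by Bo\c{t} et al.\ \cite{Bot}. Their idea is to subtract the energies attached to two solutions. We use it here to show that the dual cluster point is unique.

\subsection{Accelerated methods for bilinear saddle point problems}

Luo \cite{Luo} studied primal-dual flows and algorithms in which the coupling acts on extrapolated variables, using an energy made of the gap and two squares. He and Fang obtained exponential and linear rates for two strongly convex potentials \cite{HeFangSC}, and trajectory and iterate convergence for two convex potentials \cite{HeFangC}.

The closest work is that of Zhang, Xiao and He \cite{ZXH}, who introduced the two methods studied below. Their main results are Theorem~2.2, for the dynamics, and Theorem~3.2, for the algorithm. The two are proved separately, and we know of no other proofs. Each proof starts with an energy that does not control $A^\top(y-y^*)$ at the required rate. That rate is recovered by solving an auxiliary linear equation and estimating the convolution of an exponential or geometric kernel with $1/\sqrt\beta$. Two more variation-of-constants arguments, in each setting, give boundedness and convergence of $y$.

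\subsection{Main contributions}

We prove all conclusions of \cite[Theorems~2.2 and~3.2]{ZXH}, together with global existence, without using any result of that paper. There are two simplifications.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{An energy that controls the dual error.}
We apply strong convexity at a point near $x^*$ instead of at $x^*$ itself. The resulting gain pays for one more square in the energy, and the bound on $A^\top(y-y^*)$ can be read off from this square. No convolution is estimated, and the growth condition on $\beta$ enters only through a product rule and an index shift.

\item \textbf{One argument for both methods.}
With suitable difference operators, the dynamics and the algorithm are the same system. Besides elementary properties of these operators, the energy estimate differs between the two settings only by one error term, which cancels.
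\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:methods} states the two methods and puts them in a common form. Section~\ref{sec:energy} proves the energy estimate and global existence. The main theorem is stated and proved in Section~\ref{sec:conv}, and Section~\ref{sec:conclusion} gives a brief summary.

\section{Primal-dual dynamics and algorithm}\label{sec:methods}

\subsection{Preliminaries and the two methods}

We work in one of two settings, continuous time (CT) or discrete time (DT).

\begin{assumption}\label{ass}
The function $F$ is differentiable and $\mu$-strongly convex, $\mu>0$; the function $G$ is proper, closed and convex; and \eqref{eq:problem} has a saddle point. In addition, one of the following holds.
\begin{enumerate}[leftmargin=3em]
\item[\textup{(CT)}] The function $G$ is differentiable on $\R^m$, and $\nabla F,\nabla G$ are locally Lipschitz. The scale $\beta\in C^1([t_0,\infty))$ satisfies $\inf\beta>0$ and $\dot\beta\le\sqrt\mu\,\beta$. The pair $(x,y)$ is the maximal solution, for arbitrary initial positions and velocities, of
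\begin{equation}\label{eq:ode}
 \left\{\begin{aligned}
 &\ddot x+2\sqrt\mu\,\dot x+\nabla F(x)+A^\top\big(y+\dot y/\sqrt\mu\big)=0,\\
 &\ddot y+\sqrt\mu\,\dot y+\beta\big[\nabla G(y)-A\big(x+\dot x/\sqrt\mu\big)\big]=0.
 \end{aligned}\right.
\end{equation}

\item[\textup{(DT)}] The gradient $\nabla F$ is $L_F$-Lipschitz, $0<s\le1/L_F$, and $\tau=\sqrt{\mu s}<1$. The scale $(\beta_k)_{k\ge0}$ satisfies $\inf\beta_k>0$ and $(1-\tau)\beta_k\le\beta_{k-1}$ for $k\ge1$. Starting from $x_0,x_1\in\R^n$ and $y_0,y_1\in\dom G$, the iterates satisfy, for $k\ge1$,
\begin{equation}\label{eq:alg}
 \left\{\begin{aligned}
 &\bar x_k=x_k+\tfrac{1-\tau}{1+\tau}(x_k-x_{k-1}),\qquad
  \bar y_k=y_k+(1-\tau)(y_k-y_{k-1}),\\
 &x_{k+1}=\bar x_k-s\big[\nabla F(\bar x_k)+A^\top\big(y_k+(y_{k+1}-y_k)/\tau\big)\big],\\
 &0\in y_{k+1}-\bar y_k+\beta_k\big[\partial G(y_{k+1})-A\big(x_k+(x_{k+1}-x_k)/\tau\big)\big].
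 \end{aligned}\right.
\end{equation}
\end{enumerate}
\end{assumption}

Both methods are well defined. The vector field of \eqref{eq:ode} is continuous, and it is locally Lipschitz in the state $(x,y,\dot x,\dot y)$, uniformly on bounded time intervals. Hence there is a unique maximal $C^2$ solution on an interval $[t_0,t_{\max})$, and its state is unbounded if $t_{\max}<\infty$ \cite[Chapter~2]{Teschl}. In \eqref{eq:alg}, eliminating $x_{k+1}$ turns the inclusion into the condition that $y_{k+1}$ minimize the proper, closed, strongly convex function
\[
 y\mapsto G(y)+\frac{1}{2\beta_k}\norm{y-\bar y_k}^2-\ip{A\widehat x_k}{y}+\frac1{2\mu}\norm{A^\top(y-y_k)}^2,
\]
where $\widehat x_k=x_k+(\bar x_k-x_k-s\nabla F(\bar x_k)-sA^\top y_k)/\tau$. This is the form used in \cite[Algorithm~1]{ZXH}.

Fix any saddle point $(x^*,y^*)$. Move it to the origin, and replace $F$ and $G$ by
\[
 \cL(x^*+\cdot\,,y^*)-\cL(x^*,y^*)
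 \qquad\text{and}\qquad
 \cL(x^*,y^*)-\cL(x^*,y^*+\cdot\,).
\]
This only translates $\cL$ and subtracts a constant, so the assumptions and both methods keep their form. In all proofs we may therefore take $(x^*,y^*)=(0,0)$ and
\begin{equation}\label{eq:normal}
 F(0)=G(0)=0,\qquad \nabla F(0)=0,\qquad F\ge\tfrac\mu2\norm{\cdot}^2,\qquad G\ge0.
\end{equation}
The saddle conditions for a pair $(0,q)$ are then $A^\top q=0$ and $0\in\partial G(q)$. Thus
\begin{equation}\label{eq:Y}
 \Gap(x,y)=F(x)+G(y),\qquad Y^*=\{q:\ A^\top q=0,\ G(q)=0\}.
\end{equation}
We also recall the descent lemma: if $\nabla\phi$ is $L$-Lipschitz on the segment $[p,p']$, then $\phi(p')\le\phi(p)+\ip{\nabla\phi(p)}{p'-p}+\frac L2\norm{p'-p}^2$.

\subsection{A common form}

Define two operators $\opD,\opT$ acting on functions $a$ of time, a weight $b$, and a point $z$ by
\[
 \begin{array}{lllll}
 \text{(CT)}\quad&\opD a=\dfrac{\dot a}{\sqrt\mu},&\opT a=a+\opD a,
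 &b=\dfrac\beta\mu,&z=x,\\[3mm]
 \text{(DT)}&(\opD a)_k=\dfrac{a_k-a_{k-1}}{\tau},\quad&(\opT a)_k=a_{k-1}+(\opD a)_k,\quad
 &b_k=\dfrac{\beta_{k-1}}{\tau^2},\quad&z_k=\bar x_{k-1}.
 \end{array}
\]
In (CT) we put $\tau=0$. In both cases $\opT a=a+(1-\tau)\opD a$, so $\opT$ is linear and fixes constants. With $u=\opT x$ and $v=\opT y$, both methods become
\begin{align}
 \mu(\opT u-z)+\nabla F(z)+A^\top v&=0,\label{eq:P}\\
 \opD v+b(\eta-Au)&=0,\qquad\eta\in\partial G(y).\label{eq:Q}
\end{align}
Indeed, in (CT) we have $\mu(\opT u-z)=\ddot x+2\sqrt\mu\,\dot x$ and $\mu\opD v=\ddot y+\sqrt\mu\,\dot y$. In (DT),
\[
 \begin{aligned}
 \tau^2(\opT u)_k&=x_k-2(1-\tau)x_{k-1}+(1-\tau)^2x_{k-2}=x_k-\bar x_{k-1}+\tau^2z_k,\\
 \tau^2(\opD v)_k&=y_k-(2-\tau)y_{k-1}+(1-\tau)y_{k-2}=y_k-\bar y_{k-1},
 \end{aligned}
\]
and $\tau^2=\mu s$. Here $u_k,v_k,b_k$ are defined for $k\ge1$, and \eqref{eq:P}--\eqref{eq:Q} hold for $k\ge2$.

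The next lemma collects the properties of $\opD$ and $\opT$ that we need. In (CT), the functions $a$, $h$ and $\phi$ in it are assumed to be $C^1$.

\begin{lemma}\label{lem:rules}
Let $a$ be a vector function of time and $h$ a scalar function of time.
\begin{enumerate}
\item[(i)] Let $\phi$ be convex and finite along $a$. At any given time, for all $g\in\partial\phi(a)$ and all $p$,
\[
 \opD\phi(a)\le\ip{g}{\opD a},\qquad
 \opT\phi(a)\le\phi(p)+\ip{g}{\opT a-p}.
\]
In particular, $\opT\norm a^2\le\norm{\opT a}^2$.
\item[(ii)] If $h\ge0$, then $\opD(bh)\le b\,\opT h$.
\item[(iii)] If $\opT a$ is bounded, so is $a$. If $\opT a\to\ell$ as time tends to infinity, then $a\to\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first inequality is the chain rule in (CT) and the subgradient inequality in (DT). Multiply it by $1-\tau$ and add $\phi(a)\le\phi(p)+\ip g{a-p}$ to get the second. For the last claim take $\phi=\norm\cdot^2$ and $p=\opT a$.

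(ii) This follows at once from $\dot b\le\sqrt\mu\,b$ in (CT), and from $b_{k-1}\ge(1-\tau)b_k$ in (DT).

(iii) Let $\omega=e^{\sqrt\mu t}$ or $\omega_k=(1-\tau)^{-k}$, so that $\opD(\omega h)=\omega\opT h$ for every $h$. Suppose that $\norm{\opT a}\le M$ from some time on. From that time on, $\omega(\norm a^2-M^2)$ is nonincreasing by (i), so $\norm a^2\le M^2+C/\omega$ for a constant $C$. This proves the first claim. Applied to $a-\ell$ with arbitrarily small $M$, it proves the second.
\end{proof}

\section{Energy estimates and global existence}\label{sec:energy}

Set
\[
 w=\mu u+A^\top y,\qquad \xi=\nabla F(z)-\mu z.
\]
The primal equation \eqref{eq:P} says exactly that $\opT w=-\xi$. For a constant $\varepsilon\ge0$ and $q\in Y^*$, define
\begin{equation}\label{eq:energy}
 H=F(x)+G(y)+\frac\mu2\norm u^2+\frac\varepsilon2\norm w^2,
 \qquad
 \cE^q=bH+\frac12\norm{v-q}^2.
\end{equation}
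All terms are nonnegative. For $\varepsilon=0$ this is, up to a constant factor, the energy of \cite{ZXH}.

\begin{lemma}\label{lem:energy}
Let Assumption~\ref{ass} hold, and suppose that at all times
\begin{equation}\label{eq:eps}
 F(\varepsilon\xi)\le\frac\varepsilon2\norm\xi^2.
\end{equation}
Then $\cE^q$ is nonincreasing for every $q\in Y^*$.
\end{lemma}

\begin{proof}
Put $d=\nabla F(z)+A^\top v$ and $\delta=\frac{\tau}{2\mu}\norm d^2$, so that $\opT u=z-d/\mu$ by \eqref{eq:P}. We claim that
\begin{equation}\label{eq:pair}
 \opT F(x)\le F(z)+\ip{\nabla F(z)}{u-z}+\delta,
 \qquad
 \frac\mu2\opT\norm u^2\le\frac\mu2\norm z^2-\ip du-\delta.
\end{equation}
In (CT) we have $\delta=0$ and $z=x$, and both inequalities are Lemma~\ref{lem:rules}(i) with $p=z$. In (DT), let $l$ be the affine function tangent to $F$ at $z_k$. Convexity gives $F(x_{k-1})\ge l(x_{k-1})$. Since $x_k=z_k-sd_k$, the descent lemma gives $F(x_k)\le l(x_k)+\frac s2\norm{d_k}^2=l(x_k)+\tau\delta_k$. Hence $(\opT F(x))_k\le l(u_k)+\delta_k$, which is the first inequality. The second follows by expanding the left side of
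\[
 \norm{u_k+\tfrac\tau\mu d_k}^2=\norm{(1-\tau)u_{k-1}+\tau z_k}^2
 \le(1-\tau)\norm{u_{k-1}}^2+\tau\norm{z_k}^2
\]
and multiplying by $\mu/(2\tau)$.

Lemma~\ref{lem:rules}(i) also gives $\opT G(y)\le\ip\eta{v-q}$ and $\opT\norm w^2\le\norm\xi^2$. Combining these with \eqref{eq:pair} and using $A^\top q=0$, we obtain
\begin{equation}\label{eq:TH}
 \opT H\le\ip{\eta-Au}{v-q}+B+\frac\varepsilon2\norm\xi^2,
 \qquad
 B:=F(z)-\ip{\nabla F(z)}z+\frac\mu2\norm z^2.
\end{equation}
By strong convexity, every $p\in\R^n$ satisfies
\[
 F(p)\ge F(z)+\ip{\nabla F(z)}{p-z}+\frac\mu2\norm{p-z}^2\ge B+\ip\xi p.
\]
Taking $p=\varepsilon\xi$ and using \eqref{eq:eps} gives $B+\frac\varepsilon2\norm\xi^2\le0$. Therefore Lemma~\ref{lem:rules}(i)--(ii), \eqref{eq:TH} and \eqref{eq:Q} yield
\[
 \opD\cE^q\le b\,\opT H+\ip{\opD v}{v-q}\le\ip{b(\eta-Au)+\opD v}{v-q}=0.\qedhere
\]
\end{proof}

Condition \eqref{eq:eps} always holds for $\varepsilon=0$. This case already gives global existence.

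\begin{theorem}\label{thm:global}
Under Assumption~\ref{ass}, the variables $x,y,u,v$ are bounded. In \textup{(CT)}, $t_{\max}=\infty$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:energy} with $\varepsilon=0$ bounds $\cE^0$. By \eqref{eq:normal} and $\inf b>0$, this bounds $x$, $u$ and $v$. Since $\opT y=v$, Lemma~\ref{lem:rules}(iii) bounds $y$. In (CT), the velocities $\dot x=\sqrt\mu(u-x)$ and $\dot y=\sqrt\mu(v-y)$ are then bounded too, which excludes $t_{\max}<\infty$.
\end{proof}

\begin{remark}
The term $\frac\varepsilon2\norm w^2$ comes from combining two known facts. First, the equation $\opT w=-\xi$ is a variant of \cite[equation~(23)]{ZXH}, which is written for $w-\mu x$ and then integrated. Second, $B\le-\frac\varepsilon2\norm\xi^2$ is a weak, local form of the interpolation inequality for smooth strongly convex functions \cite{Taylor}. Working with $w$ makes the forcing term exactly the vector that this inequality controls. The gradient $\xi$ of $F-\frac\mu2\norm\cdot^2$ also serves as a dual variable in the lifted method of Thekumparampil et al.\ \cite{Thek}.
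\end{remark}

\section{Convergence analysis}\label{sec:conv}

We state the main theorem in the original coordinates. The symbols $x,y,\beta$ stand for $x(t),y(t),\beta(t)$ in (CT) and for $x_k,y_k,\beta_k$ in (DT). Recall that $\opD x$ is a constant multiple of $\dot x(t)$ or of $x_k-x_{k-1}$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, in either setting, and let $\beta\to+\infty$. Then the following hold as $t\to\infty$ or $k\to\infty$.
\begin{enumerate}
\item[(i)] We have $x\to x^*$, and for every $y^*\in Y^*$,
\[
 \Gap(x,y)+\norm{x-x^*}^2=\cO\Big(\frac1\beta\Big),
 \qquad
 \norm{\opD x}+\norm{A^\top(y-y^*)}=\cO\Big(\frac1{\sqrt\beta}\Big).
\]
\item[(ii)] The dual variable $y$ converges to a point of $Y^*$.
\item[(iii)] The saddle residual satisfies
\[
 \dist\left(0,\begin{pmatrix}\nabla F(x)+A^\top y\\ \partial G(y)-Ax\end{pmatrix}\right)
 =\cO\Big(\frac1{\sqrt\beta}\Big),
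\]
where $\partial G(y)=\{\nabla G(y)\}$ in \textup{(CT)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $y^*\in Y^*$ and normalize as in \eqref{eq:normal}. We first find $\varepsilon>0$ satisfying \eqref{eq:eps}. In (DT) we take $\varepsilon=s$, since $F\le\frac1{2s}\norm\cdot^2$ by the descent lemma at $0$. In (CT), Theorem~\ref{thm:global} and continuity of the gradients give a bound $R$ for $\norm y$, $\norm\xi$ and $\norm\eta$. Choose $\varepsilon\in(0,1]$ such that $\nabla F$ and $\nabla G$ are $(1/\varepsilon)$-Lipschitz on the closed balls of radius $2R$ about the origin. The descent lemma then gives \eqref{eq:eps}, and also
\begin{equation}\label{eq:eta}
 0\le G(y-\varepsilon\eta)\le G(y)-\frac\varepsilon2\norm\eta^2\qquad\text{in (CT)}.
\end{equation}

(i) By Lemma~\ref{lem:energy}, $bH$ is bounded. Thus $H=\cO(1/\beta)$; in (DT) we use $\tau^2b_k\ge(1-\tau)\beta_k$ here. By \eqref{eq:normal} and \eqref{eq:energy}, it follows that $F(x)+G(y)=\cO(1/\beta)$ and that $x$, $u$ and $w$ are $\cO(1/\sqrt\beta)$. The same bound then holds for
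\[
 \opD x=\frac{u-x}{1-\tau}\qquad\text{and}\qquad A^\top y=w-\mu u.
\]

(ii) By (i), $G(y)\to0$ and $A^\top y\to0$. Since $G$ is closed and nonnegative, \eqref{eq:Y} shows that every cluster point of $y$ lies in $Y^*$. For each $q\in Y^*$, the quantity
\[
 \opT\ip yq=\ip vq=\cE^0-\cE^q+\tfrac12\norm q^2
\]
converges, because both energies are nonnegative and nonincreasing. By Lemma~\ref{lem:rules}(iii), $\ip yq$ converges as well. If $q$ and $q'$ are cluster points of $y$, then $\ip y{q-q'}$ therefore has a limit, which equals both $\ip q{q-q'}$ and $\ip{q'}{q-q'}$. Hence $q=q'$. Since $y$ is bounded, it converges.

(iii) By (i) and local Lipschitz continuity of $\nabla F$, the vectors $\nabla F(x)$, $A^\top y$ and $Ax$ are $\cO(1/\sqrt\beta)$. It remains to obtain the same bound for $\eta\in\partial G(y)$. In (CT) it follows from \eqref{eq:eta} and $G(y)=\cO(1/\beta)$. In (DT) it follows from $\eta=Au-\opD v/b$, because $(\opD v)_k=(v_k-v_{k-1})/\tau$ is bounded.
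\end{proof}

\begin{remark}
A positive sequence, or a positive continuous function on $[t_0,\infty)$, that tends to $+\infty$ has a positive infimum. Hence Theorem~\ref{thm:main} contains \cite[Theorem~2.2]{ZXH} as case (CT) and \cite[Theorem~3.2]{ZXH} as case (DT). The former also assumes that $\beta$ is nondecreasing and, for (iii), that both gradients are globally Lipschitz; neither hypothesis was used above. The extremal scales $\beta(t)=\beta_0e^{\sqrt\mu t}$ and $\beta_k=\beta_0(1-\tau)^{-k}$ are allowed. They give the gap rates $\cO(e^{-\sqrt\mu t})$ and $\cO((1-\sqrt{\mu s})^k)$ of \cite{ZXH}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the continuous and discrete convergence theorems of \cite{ZXH} from the monotonicity of the single energy \eqref{eq:energy}. With its additional square, this energy bounds the gap, the primal error, the primal velocity and $A^\top(y-y^*)$ at the same time. The residual estimate then needs only a bound on one subgradient, and convergence of the dual variable follows by comparing two energies as in \cite{JangRyu,Bot}.

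\end{document}
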